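# Sharp Oracle Inequalities for Exponential Weights: From the Ambient Dimension to the Model Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exponential weighted aggregation in dimension $p$ at temperature $\beta$, with a uniformly convex data loss and a prior defined by a gauge. The known sharp oracle inequalities pay $p\beta$ for the temperature. For every such loss and gauge, we prove an inequality that pays $d\beta$, where $d$ is the dimension of the model subspace of the oracle. In exchange, the oracle is displaced by a draw from a tilted section of the prior. For smooth losses, this costs $O(\beta^2)$ at the true parameter. In linear regression with a decomposable norm and symmetric noise, we obtain a sharp inequality in expectation with no displacement. For the nuclear norm, matching lower bounds give the order of the maximal risk at every temperature. For instance, for $m\times m$ matrices of rank $r\ll m$ and an orthonormal design, the minimax rate holds exactly up to temperatures of order $\sqrt{r/m}\,\sigma^2/n$. Earlier bounds reached $(r/m)\,\sigma^2/n$.

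## 1 Introduction

### 1.1 Problem statement

We observe $y\in\mathbb R^n$ and a fixed design $X\in\mathbb R^{n\times p}$. The fit of $\theta\in\mathbb R^p$ is measured by a convex loss $F(X\theta)=F(X\theta,y)$. Given a target $\theta_0$, typically a minimizer of the population risk, the noise and the prediction error are
$$
\xi=-\nabla F(X\theta_0),\qquad R_n(\theta)=\tfrac1n\big[F(X\theta)-F(X\theta_0)+\langle\xi,X(\theta-\theta_0)\rangle\big].
$$
The dimension $p$ may be much larger than $n$. A gauge $J$, such as the $\ell_1$ or the nuclear norm, encodes the structure expected of $\theta_0$.

### 1.2 Exponential weighted aggregation (EWA)

For $\lambda,\beta>0$, set
$$
V_n(\theta)=\tfrac1nF(X\theta)+\lambda J(\theta),\qquad \mu_n(d\theta)\propto e^{-V_n(\theta)/\beta}d\theta,\qquad \widehat\theta=\int\theta\,\mu_n(d\theta).
$$
The limit $\beta\to0$ corresponds to the penalized estimator. In Gaussian regression with variance $\sigma^2$, the value $\beta=\sigma^2/n$ gives the Bayesian posterior mean. We ask how the prediction error of $\widehat\theta$ depends on $\beta$.

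### 1.3 Oracle inequalities

The main theorem of Luu, Fadili and Chesneau [LFC] states that, if $\lambda\ge\tau J^\circ(X^\top\xi)/n$ with $\tau>1$, then
$$
R_n(\widehat\theta)\le\inf_\theta\left\{R_n(\theta)+\frac1n\varphi^+\!\left(\frac{\lambda\sqrt n\,(\tau J^\circ(e_\theta)+1)\Psi_\theta}{\tau\,\Upsilon\big(T_\theta,\frac{\tau J^\circ(e_\theta)+1}{\tau-1}\big)}\right)\right\}+p\beta. \tag{1.1}
$$
The symbols are defined in Section 2. The first remainder adapts to the model subspace $T_\theta$ of the oracle $\theta$. The second depends on neither the oracle nor the prior, and it forces the temperature to scale like $1/p$.

### 1.4 Contributions

- We prove a family of deterministic inequalities indexed by a subspace $T$, with temperature term $\beta\dim T$ (Theorem 3.1). The coefficient of this term is optimal. For decomposable norms, the case $T=\mathbb R^p$ is (1.1).
- For every gauge, $T$ can be taken to be the model subspace (Theorem 3.3). If $\nabla F$ is $M$-Lipschitz, the condition on $\lambda$ in (1.1) gives
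$$
R_n(\widehat\theta)\le\inf_\theta\Big\{\big(\sqrt{R_n(\theta)}+\sqrt{M/2}\,\rho_\theta\big)^2+\tfrac1n\varphi^+(\lambda\sqrt n\,\Gamma_\theta)+\beta\dim T_\theta\Big\}.
$$
Here $\Gamma_\theta$ is a compatibility constant, and $\rho_\theta=O(\beta)$ is bounded explicitly.
- In linear regression with a decomposable norm and symmetric noise, the cross term $\sqrt{R_n(\theta)}\,\rho_\theta$ disappears in expectation (Theorem 4.1).
- For the nuclear norm and the group Lasso with large groups, we find the order of the maximal risk at all temperatures. The class of designs includes cases with $p\gg n$ (Theorem 4.3).
- For every gauge and design, our coefficient of $\beta^2$ at $\theta_0=0$ is optimal up to a logarithm, in the sense of Proposition 4.4.

### 1.5 Relation to previous work

The term $p\beta$ originates in the work of Dalalyan, Grappin and Paris [DGP] on the $\ell_1$ and nuclear norms. They ask which temperatures give good prediction, and Theorem 4.3 answers the matrix version of this question. Both [DGP] and [LFC] record a data-dependent refinement of $p\beta$, and [DGP] observe that it can be as large as $p\beta$. We use the framework of [LFC] and the model subspaces of [VGFP]. Inequality (1.1) relies on a decomposability property that some gauges lack (Example 2.1), whereas our general theorems do not.

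At the Bayesian temperature, the Laplace posterior is suboptimal [CSV]. Heavy-tailed priors work at temperatures of that order [DT, D], but they are not log-concave. Tuning $\lambda$ independently of the confidence level goes back to [BT, BLT] for penalized least squares. The untilted nuclear norm prior is studied in [SW].

Several ideas in our proofs have precedents. Nonsmooth posteriors are known to fluctuate at scale $\sqrt\beta$ in regular directions and at scale $\beta$ in the others [BG, WCC]. Randomized oracles with a Kullback–Leibler cost come from PAC-Bayesian analysis [C, DT]. Combining uniform convexity with an endpoint limit of the Prékopa–Leindler inequality follows Bobkov and Ledoux [BL]. Lemma C.2 uses Klartag's log-Laplace method, as presented in [KM]. Our new step is to compare $\mu_n$ with the prior on a single fibre across the model subspace, so that the contributions of the other $p-d$ directions cancel.

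### 1.6 Paper organization

Section 2 describes the losses and priors. Section 3 proves the general inequalities, and Section 4 treats linear regression and optimality. Appendix A lists known tools, Appendix B proves the key inequality, and Appendix C contains two lemmas for the lower bounds.

### 1.7 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|z\|_n=|z|/\sqrt n$, and $\|\cdot\|$ for the operator norm. The orthogonal projection of $\omega$ on a subspace $T$ is $\omega_T=P_T\omega$. Integration over $\{0\}$ means evaluation at $0$. The support function of a set $A$ is $\sigma_A$. Finally, $\varphi^+(a)=\sup_{t\ge0}(at-\varphi(t))$.

## 2 Losses and low-complexity priors

### 2.1 Data loss

**(H.1)** $F$ is $C^1$, and for all $z,z'$,
$$F(z')\ge F(z)+\langle\nabla F(z),z'-z\rangle+\varphi(|z'-z|),$$
where $\varphi:\mathbb R_+\to\mathbb R_+$ is convex, non-decreasing and vanishes only at $0$.

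The additional moment assumption of [LFC] will not be needed.

### 2.2 Prior penalty

**(H.2)** $J$ is the gauge of a compact convex set $\mathcal C$ with $0\in\operatorname{int}\mathcal C$. Its polar is $J^\circ=\sigma_{\mathcal C}$.

Both assumptions hold throughout. Along any ray, the slope of $F$ increases by at least $2\varphi(1)$ per unit step. Hence $F$ is bounded below, $V_n$ is coercive, and $\mu_n$ has exponential tails.

Let $S_\theta$ be the subspace parallel to the affine hull of $\partial J(\theta)$. The *model subspace* is $T_\theta=S_\theta^\perp$, and $e_\theta$ is the common projection on $T_\theta$ of all subgradients. With $T=T_\theta$ and $S=S_\theta$, the constants in (1.1) are
$$
\Psi_\theta=\max_{\omega\in T,\,|\omega|\le1}J(\omega),\qquad 
\Upsilon(T,c)=\inf_{J(\omega_S)<cJ(\omega_T)}\frac{\Psi_\theta\|X\omega\|_n}{J(\omega_T)-J(\omega_S)/c}.
$$

### 2.3 Decomposability

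We call $J$ *decomposable at $\theta$* if
$$
J(\theta+\omega)\ge J(\theta)+\langle e_\theta,\omega\rangle+J(\omega_{S_\theta})\quad\text{for all }\omega. \tag{2.1}
$$
The arXiv version of [LFC] uses (2.1) for all gauges. It can fail, and (1.1) can fail with it.

**Example 2.1.** Take $n=p=2$, $X=\sqrt2\,I$, the loss $\frac12|y-\cdot|^2$, $\lambda=1$, $\theta_0=(10,0)$, $y=X\theta_0$ and
$$J(\theta)=\max(|\theta_1+2\theta_2|,\ |\theta_1+3\theta_2|,\ |\theta_1|/2).$$
The minimizer of $V_n$ is $(9,-2)$, where $\nabla J=(1,2)$. So $R_n(\widehat\theta)\to5/2$ as $\beta\to0$. On the other hand, $\partial J(\theta_0)=\{1\}\times[2,3]$, which gives $e_{\theta_0}=(1,0)$, $J^\circ(e_{\theta_0})\le2$, $\Psi_{\theta_0}=1$ and $\Upsilon\ge1$. For $\tau=5$, the right side of (1.1) is at most $2.42+2\beta$.

### 2.4 Sections of the prior

For a subspace $T$ with $S=T^\perp$, define
$$
Z(\theta,\eta)=\int_S\exp\Big(-\frac\lambda\beta\big[J(\theta+s)-\langle\eta,\theta+s\rangle\big]\Big)ds .
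$$
When this is finite, let $\pi_{\theta,\eta}$ be the probability on $S$ with density proportional to the integrand. It depends on $\eta$ only through $\eta_S$.

**Definition 2.2.** The *fibre subdifferential* $\partial_TJ(\theta)$ is the set of $\eta$ such that $Z(\theta',\eta)\le Z(\theta,\eta)<\infty$ for all $\theta'\in\mathbb R^p$.

In words, $\theta+S$ is a heaviest fibre of the prior tilted by $\eta$. For $T=\mathbb R^p$, this is the usual subdifferential.

Now take $T=T_\theta$, fix $\kappa\in(0,1)$, and choose $f_\theta\in\operatorname{ri}\partial J(\theta)$. The function $J_\theta=\sigma_{\partial J(\theta)-f_\theta}$ is positive on $S_\theta\setminus\{0\}$. Put
$$\mathcal V_\theta=P_{S_\theta}\big[(1-\kappa)f_\theta+\kappa\,\partial J(\theta)\big].$$
The subgradient inequality gives
$$
J(\theta+s)-J(\theta)-\langle v,s\rangle\ge(1-\kappa)J_\theta(s),\qquad s\in S_\theta,\ v\in\mathcal V_\theta. \tag{2.2}
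$$
So $\pi_{\theta,v}$ exists for $v\in\mathcal V_\theta$. We measure its spread by
$$
\rho_\theta^2=\sup_{v\in\mathcal V_\theta}\int\|Xs\|_n^2\,\pi_{\theta,v}(ds).
$$

If $J$ is decomposable at $\theta$, then $J(\theta+s)=J(\theta)+J(s)$ on $S_\theta$. In that case we always take $f_\theta=e_\theta$. Then $J_\theta=J$ on $S_\theta$, and
$$
\mathcal V_\theta=\{v\in S_\theta:\langle v,\cdot\rangle\le\kappa J\text{ on }S_\theta\},\qquad \pi_{\theta,v}(ds)\propto e^{-\lambda(J(s)-\langle v,s\rangle)/\beta}ds. \tag{2.3}
$$

**Lemma 2.3.** For every gauge and every $\theta$, with $k=\dim S_\theta$,
$$
\rho_\theta\le\frac{\sqrt{k(k+1)}\,\beta}{(1-\kappa)\lambda}\ \max\{\|Xs\|_n: s\in S_\theta,\ J_\theta(s)\le1\}.
$$

*Proof.* Let $U(s)$ be $\lambda/\beta$ times the left side of (2.2). By convexity, $0\le U(s)\le\langle\nabla U(s),s\rangle$. Apply the integration by parts formula (A.1) to the fields $s$ and $U(s)s$. This gives $\mathbb EU\le\mathbb E\langle\nabla U,s\rangle=k$ and $\mathbb EU^2\le k\,\mathbb EU+k$. Conclude with (2.2). ∎

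For the Euclidean norm, $\theta=0$ and $X=\sqrt n\,I$, this bound is attained up to the factor $1-\kappa$. The usual low-complexity priors do much better.

### 2.5 Examples: Lasso, group Lasso and nuclear norm

Let $\theta=(\theta_1,\dots,\theta_L)$ consist of $p_1\times p_2$ matrices, with $p_1\le p_2$ and $p=Lp_1p_2$. Set
$$
J(\theta)=\sum_{l=1}^L\|\theta_l\|_*,\qquad \operatorname{rk}\theta=\sum_{l=1}^L\operatorname{rank}\theta_l. \tag{2.4}
$$
The Lasso is the case $p_1=p_2=1$, the group Lasso is $p_1=1$, and the nuclear norm is $L=1$.

Let $\theta_l$ have rank $r_l$ and reduced singular value decomposition $U_l\Delta_lV_l^\top$. Its subgradients are the matrices $U_lV_l^\top+W$ with $U_l^\top W=0$, $WV_l=0$ and $\|W\|\le1$. Hence (2.1) holds at every $\theta$, and $S_\theta$ is isometric to the product of the spaces $\mathbb R^{(p_1-r_l)\times(p_2-r_l)}$. Moreover,
$$\dim T_\theta\le2p_2\operatorname{rk}\theta,\qquad \Psi_\theta\le\sqrt{2\operatorname{rk}\theta}. \tag{2.5}$$

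**Lemma 2.4.** For the penalty (2.4) and every $\theta$,
$$
\rho_\theta\le\frac{\|X\|}{\sqrt n}\,\frac{\sqrt{3p_2p}\;\beta}{(1-\kappa)\lambda}.
$$

*Proof.* By (2.3), the blocks of $\lambda s/\beta$ are independent. Consider one block $x$, of size $a\times b$. Its density is proportional to $e^{-\|x\|_*+\langle v,x\rangle}$ with $\|v\|\le\kappa$. Let $M_j$ be the expected sum of the $j$-th powers of its singular values. Direct differentiation gives
$$\operatorname{div}x=ab,\qquad\operatorname{div}(xx^\top x)=(a+b+1)|x|^2. \tag{2.6}$$
Both fields $\phi$ satisfy $\langle\nabla\|x\|_*-v,\phi\rangle\ge(1-\kappa)\|\phi\|_*$. So (A.1) yields
$$(1-\kappa)M_1\le ab,\qquad(1-\kappa)M_3\le(a+b+1)M_2.$$
Since $M_2^2\le M_1M_3$, we get $M_2\le3p_2\,ab/(1-\kappa)^2$. Sum over the blocks. ∎

## 3 Oracle inequalities under a general loss

### 3.1 An arbitrary subspace

**Theorem 3.1.** Let $T\subset\mathbb R^p$ be a subspace, $\theta\in\mathbb R^p$ and $u\in\mathbb R^n$. Suppose that
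$$\eta:=\frac{X^\top(\xi-u)}{n\lambda}\in\partial_TJ(\theta).$$
Then, for every probability $\nu$ on $T^\perp$,
$$
R_n(\widehat\theta)\le\int R_n\,d\mu_n\le\int R_n(\theta+s)\,\nu(ds)+\beta\,\mathrm{KL}(\nu\|\pi_{\theta,\eta})+\frac1n\varphi^+(|u|)+\beta\dim T. \tag{3.1}
$$

**Remark 3.2.**

1. *Recovering (1.1).* Take $T=\mathbb R^p$ and $\lambda\ge\tau J^\circ(X^\top\xi)/n$. By comparison of support functions, an admissible $u$ with $|u|\le\lambda\sqrt n\,g$ exists whenever
$$J(\omega)/\tau-\sigma_{\partial J(\theta)}(\omega)\le g\|X\omega\|_n\quad\text{for all }\omega.$$
This gives a version of (1.1) valid for all gauges. For a norm decomposable at $\theta$, the left side is at most $(1/\tau+J^\circ(e_\theta))J(\omega_{T_\theta})-(1-1/\tau)J(\omega_{S_\theta})$, and we obtain exactly the bound in (1.1).

2. *The coefficient of $\beta\dim T$ is optimal.* Take the Lasso with quadratic loss, $X=\sqrt n\,I$ and $\lambda=1$. If $z=y/\sqrt n$ and $|z_j|<1$, rescaling by $\beta$ shows that
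$$\widehat\theta_j/\beta\to2z_j/(1-z_j^2)\quad\text{as }\beta\to0. \tag{3.2}$$
Let $T$ be spanned by $d$ coordinates, with indicator vector $\eta$. Take $\xi=\sqrt n\,\eta$, $\theta_0=-\epsilon\eta$ with $\epsilon$ small, $\theta=0$, $u=0$ and $\nu=\pi_{0,\eta}$. The right side of (3.1) is $R_n(0)+d\beta+O(\beta^2)$, while $R_n(\widehat\theta)-R_n(0)\sim\frac{2-2\epsilon}{2-\epsilon}d\beta$.

*Proof of Theorem 3.1.* The first inequality is Jensen's. For the second, assume $\varphi^+(|u|)<\infty$ and set
$$
G=\frac\lambda\beta(J-\langle\eta,\cdot\rangle)+\log Z(\theta,\eta),\qquad g=\frac{X^\top u}{n\beta},\qquad c=\frac{\varphi^+(|u|)}{n\beta}.
$$
The function $U=R_n/\beta-\langle g,\cdot\rangle+G$ differs from $V_n/\beta$ by a constant. By Definition 2.2, $\int_Se^{-G(x+s)}ds\le1$ for all $x$. Also, $e^{-G(\theta+\cdot)}$ is the density of $\pi_{\theta,\eta}$.

Let $z=(1-t)x+tx'$. Apply (H.1) twice at the base point $Xz$, and then use the definition of $\varphi^+$:
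$$
\begin{aligned}
F(Xz)&\le(1-t)F(Xx)+tF(Xx')-t\varphi(|X(x'-z)|)\\
&\le(1-t)F(Xx)+t\big[F(Xx')+\langle u,X(x'-z)\rangle+\varphi^+(|u|)\big].
\end{aligned}
$$
Since $J$ is convex, $U$ satisfies (B.1). Proposition B.1 therefore gives
$$
\int R_n\,d\mu_n\le-\beta\log\int e^{-R_n(\theta+s)/\beta}\pi_{\theta,\eta}(ds)+\frac1n\varphi^+(|u|)+\beta\dim T .
$$
The Gibbs variational inequality $-\log\int e^{-h}d\pi\le\int h\,d\nu+\mathrm{KL}(\nu\|\pi)$ finishes the proof. ∎

### 3.2 The model subspace

Fix $\tau>1$ and put
$$\mathcal K=\{z\in\mathbb R^n:J^\circ(X^\top z)\le n\lambda/\tau\},\qquad\delta=\operatorname{dist}(\xi,\mathcal K).$$
The condition on $\lambda$ in (1.1) says that $\delta=0$. Let $\Gamma_\theta\in[0,\infty]$ be the infimum of the finite constants $\Gamma\ge0$ such that
$$
\tfrac1\tau J(\omega)+J(-\omega_{T_\theta})-\sigma_{\mathcal V_\theta}(\omega)\le\Gamma\|X\omega\|_n\quad\text{for all }\omega. \tag{3.3}
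$$
For a norm decomposable at $\theta$ and $\kappa>1/\tau$, the left side is at most $(1+1/\tau)J(\omega_{T_\theta})-(\kappa-1/\tau)J(\omega_{S_\theta})$. Hence
$$
\Gamma_\theta\le\frac{(\tau+1)\Psi_\theta}{\tau\,\Upsilon\big(T_\theta,\frac{\tau+1}{\kappa\tau-1}\big)}. \tag{3.4}
$$
This is the constant in (1.1), with a slightly wider cone when $\kappa$ is close to $1$.

**Theorem 3.3.** Under (H.1) and (H.2), for all data $y$ and all $\lambda,\beta>0$,
$$
R_n(\widehat\theta)\le\inf_{\theta\in\mathbb R^p}\Big\{\sup_{v\in\mathcal V_\theta}\int R_n(\theta+s)\,\pi_{\theta,v}(ds)+\frac1n\varphi^+\big(\lambda\sqrt n\,\Gamma_\theta+\delta\big)+\beta\dim T_\theta\Big\}. \tag{3.5}
$$
The same bound holds for $\int R_n\,d\mu_n$. If $\nabla F$ is $M$-Lipschitz, the supremum is at most $\big(\sqrt{R_n(\theta)}+\sqrt{M/2}\,\rho_\theta\big)^2$.

**Remark 3.4.**

1. At $\theta=\theta_0$ and for a Lipschitz gradient, the temperature costs $\beta\dim T_{\theta_0}+M\rho_{\theta_0}^2/2$. By Lemma 2.3, the second term is $O(\beta^2)$ for every gauge.
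2. The displacement $s$ cannot be dropped from a deterministic statement. In the setting of (3.2), take $\theta_0=-\mathbf 1/(2\tau)$ and $\xi=\sqrt n\,\mathbf 1/\tau$. At $\theta=0$ the last two terms in (3.5) vanish, yet $R_n(\widehat\theta)-R_n(0)\sim2p\beta/(4\tau^2-1)$.
3. Approximately structured oracles are covered too, as in [DGP]. For a norm decomposable at $\theta$ and any $h\in S_\theta$, we may replace $\theta+s$ by $\theta+h+s$ at the price $2\lambda J(h)$. It suffices to translate $\nu$ by $h$ in the proof.

*Proof of Theorem 3.3.* Fix $\theta$ with $\Gamma_\theta<\infty$ and drop the index $\theta$. Let $\xi'$ be the projection of $\xi$ on $\mathcal K$, and let $\zeta=X^\top\xi'/(n\lambda)$. We claim that there is $u'$ such that
$$
|u'|\le\lambda\sqrt n\,\Gamma,\qquad\eta:=\zeta-\frac{X^\top u'}{n\lambda}\in\partial_TJ(\theta),\qquad\eta_S\in\mathcal V. \tag{3.6}
$$

For $v\in\mathcal V$ and $a\in T$, let
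$$
\ell_v(a)=-\frac\beta\lambda\log\int_Se^{-\lambda(J(\theta+a+s)-\langle v,s\rangle)/\beta}ds .
$$
By (2.2), the Lipschitz continuity of $J$ and dominated convergence, this is finite and continuous in $(v,a)$. It is convex in $a$ by Prékopa's theorem. Sublinearity of $J$ gives $\ell_v(a)\le\ell_v(0)+J(a)$. So $\partial\ell_v(0)$ is a nonempty convex subset of the compact convex set
$$\mathcal W=\{w\in T:\langle w,\cdot\rangle\le J\text{ on }T\},$$
and the map $v\mapsto\partial\ell_v(0)$ has closed graph. For $w\in T$,
$$-\tfrac\beta\lambda\log Z(\theta+a,w+v)=\ell_v(a)-\langle w,a\rangle-\langle w+v,\theta\rangle .$$
Since $Z(\cdot,w+v)$ is invariant under translations by $S$, it follows that $w\in\partial\ell_v(0)$ implies $w+v\in\partial_TJ(\theta)$.

Next, let $\mathcal B=\{X^\top u'/(n\lambda):|u'|\le\lambda\sqrt n\,\Gamma\}$, whose support function is $\Gamma\|X\cdot\|_n$. For $w\in\mathcal W$, (3.3) gives
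$$
\langle\zeta-w,\omega\rangle\le\tfrac1\tau J(\omega)+J(-\omega_T)\le\sigma_{\mathcal V}(\omega)+\sigma_{\mathcal B}(\omega)\quad\text{for all }\omega.
$$
Thus $\zeta-w\in\mathcal V+\mathcal B$. The set-valued map
$$(w,v)\mapsto\partial\ell_v(0)\times\big(\mathcal V\cap(\zeta-w-\mathcal B)\big)$$
on $\mathcal W\times\mathcal V$ therefore has nonempty convex values and closed graph. Kakutani's theorem provides a fixed point $(w,v)$, and $\eta=w+v$ satisfies (3.6).

Apply Theorem 3.1 with $u=u'+\xi-\xi'$ and $\nu=\pi_{\theta,v}$. Since $\varphi^+$ is non-decreasing, we obtain (3.5).

Finally, suppose that $\nabla F$ is $M$-Lipschitz. The function $D(z)=F(z)-F(X\theta_0)+\langle\xi,z-X\theta_0\rangle$ is nonnegative with $M$-Lipschitz gradient, so $|\nabla D|^2\le2MD$. Hence $D(z+h)\le(\sqrt{D(z)}+\sqrt{M/2}\,|h|)^2$. Minkowski's inequality gives the last assertion. ∎

## 4 Oracle inequalities in linear regression

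In this section $y=X\theta_0+\xi$ and $F(z)=\frac12|y-z|^2$. Then $\varphi(t)=\varphi^+(t)=t^2/2$ and $R_n(\theta)=\frac12\|X(\theta-\theta_0)\|_n^2$.

If $\xi\sim\mathcal N(0,\sigma^2I)$ and $\mathbb P(\xi\in\mathcal K)\ge1/2$, Gaussian isoperimetry gives $\mathbb P(\delta>\sigma x)\le\mathbb P(\mathcal N(0,1)>x)$ for $x\ge0$. So (3.5) yields bounds at all confidence levels for a single $\lambda$, and $\mathbb E\delta^2\le\sigma^2/2$. By Markov's inequality, it suffices that $\lambda\ge2\tau\,\mathbb EJ^\circ(X^\top\xi)/n$.

### 4.1 Decomposable norms

**Theorem 4.1.** Let $J$ be a norm and $1/\tau<\kappa<1$. Suppose that $\xi$ is square integrable and has the same law as $-\xi$. Then, for every $\theta$ at which $J$ is decomposable,
$$
\mathbb E\|X(\widehat\theta-\theta_0)\|_n^2\le\|X(\theta-\theta_0)\|_n^2+\Big(\lambda\Gamma_\theta+\sqrt{\mathbb E\delta^2/n}+2\rho_\theta\Big)^2+2\beta\dim T_\theta .
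$$

*Proof.* Keep the notation of the previous proof. Put $v_0=\zeta_S$, which lies in $\mathcal V$ by (2.3). Let $\bar s_v$ be the mean of $\pi_{\theta,v}$. We apply Theorem 3.1 with the same $u$, but with $\nu=\pi_{\theta,v_0}$. Bounding the divergence by its symmetrized version,
$$
\beta\,\mathrm{KL}(\pi_{\theta,v_0}\|\pi_{\theta,v})\le\lambda\langle v_0-v,\bar s_{v_0}-\bar s_v\rangle=\tfrac1n\langle u',X(\bar s_{v_0}-\bar s_v)\rangle\le2\lambda\Gamma\rho .
$$
Expanding $R_n(\theta+s)$ gives
$$
2R_n(\widehat\theta)\le2R_n(\theta)+\tfrac2n\langle X(\theta-\theta_0),X\bar s_{v_0}\rangle+\rho^2+4\lambda\Gamma\rho+\big(\lambda\Gamma+\delta/\sqrt n\big)^2+2\beta\dim T .
$$
Since $\mathcal K$ is symmetric, $v_0$ is an odd function of $\xi$. By (2.3), $X\bar s_{v_0}$ is an odd function of $\xi$ as well, and it is bounded. The inner product therefore has mean zero. Take expectations and apply Minkowski's inequality. ∎

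### 4.2 Applications

Inserting (2.5), (3.4) and Lemma 2.4 with $\tau=3$ and $\kappa=2/3$ gives one bound for the Lasso, the group Lasso and the nuclear norm.

**Corollary 4.2.** Let $J$ be given by (2.4), let $\xi\sim\mathcal N(0,\sigma^2I)$, and suppose that
$$\mathbb P\big(J^\circ(X^\top\xi)\le n\lambda/3\big)\ge1/2. \tag{4.1}$$
Then, for every design, every $\beta>0$ and every $\theta$, with $r=\operatorname{rk}\theta$,
$$
\mathbb E\|X(\widehat\theta-\theta_0)\|_n^2\le\|X(\theta-\theta_0)\|_n^2+\left(\frac{2\lambda\sqrt r}{\Upsilon(T_\theta,4)}+\frac\sigma{\sqrt n}+\frac{11\|X\|\sqrt{p_2p}\;\beta}{\lambda\sqrt n}\right)^2+4rp_2\beta .
$$

### 4.3 Discussion of optimality

Let $N=\operatorname{rank}X\ge1$. In the setting of Corollary 4.2, fix an integer $1\le r\le Lp_1$ and a constant $A\ge1$. We assume:

**(D.1)** The nonzero eigenvalues of $X^\top X/n$ lie in $[p/(AN),\,Ap/N]$.

**(D.2)** $\Upsilon(T_\theta,4)\ge1/A$ whenever $\operatorname{rk}\theta\le r$.

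**(D.3)** Condition (4.1) holds, and $\sigma^2p_2/(An)\le\lambda^2\le A\sigma^2p_2/n$.

Take $\lambda$ to be a large constant times $\sigma\sqrt{p_2/n}$. These conditions then hold with an absolute constant $A$ if $X^\top X=nI$ and $\log L\le p_2$. For $L=1$, they also hold with high probability for a standard Gaussian design with $Crp_2\le n\le p/2$. This follows from the usual singular value bounds and restricted isometry [CP].

**Theorem 4.3.** Assume (D.1)–(D.3) and write $\beta=t\sigma^2/n$. For every $t>0$,
$$
\sup_{\operatorname{rk}\theta_0\le r}\mathbb E\|X(\widehat\theta-\theta_0)\|_n^2\ \asymp\ \frac{\sigma^2}n\Big(rp_2+\min\Big\{N,\frac{p^2t^2}N\Big\}\Big),
$$
with constants depending only on $A$.

Consequently, when $N/(rp_2)\to\infty$, the EWA attains the minimax rate $\sigma^2rp_2/n$ **if and only if**
$$\beta=O\Big(\frac{\sigma^2\sqrt{rp_2N}}{np}\Big).$$
The remainder $p\beta$ certifies this rate only for $\beta=O(\sigma^2rp_2/(np))$, which is smaller by the factor $\sqrt{N/(rp_2)}$.

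*Proof.* Let $P$ be the projector on $\operatorname{Im}X$, and put $K=\min(N,pt)$. The minimum in the statement equals $K^2/N$. Note that $|\nabla J|^2\le Lp_1=p/p_2$ almost everywhere.

*Step 1: upper bound.* If $t\le N/p$, then $t\le1$, and Corollary 4.2 at $\theta=\theta_0$ gives the claim. For any $t$, (A.1) with constant fields gives $X^\top(y-X\widehat\theta)=n\lambda\int\nabla J\,d\mu_n$. By (D.1) and (D.3), $|P(y-X\widehat\theta)|^2\le A^2\sigma^2N$. Hence $\mathbb E|X(\widehat\theta-\theta_0)|^2\le(1+A)^2\sigma^2N$, which settles the case $t>N/p$.

*Step 2: the term $rp_2$.* Parameters supported on $r$ fixed rows form a subspace of dimension $rp_2$. By (D.2), $X$ is injective on it. The minimax risk for a Gaussian mean in the image of this subspace is $\sigma^2rp_2/n$.

It remains to bound the risk from below at $\theta_0=0$. Put $z=P\xi$ and $\mathrm{df}=\sigma^{-2}\mathbb E\langle z,X\widehat\theta\rangle$. By Cauchy–Schwarz, $\mathbb E|X\widehat\theta|^2\ge\sigma^2\mathrm{df}^2/N$. So it suffices to show that
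$$\mathrm{df}\ge K/(48A^4). \tag{4.2}$$

Let $\omega$ have density proportional to $e^{-\lambda J/\beta}$, and let $g$ be an independent standard Gaussian vector in $\operatorname{Im}X$. Write $e^{-Q}$ for the density of $Y=X\omega+\sqrt{n\beta}\,g$ on $\operatorname{Im}X$, and put $\Phi=\frac12|\cdot|^2-n\beta Q$. Differentiation gives
$$\nabla\Phi(z)=X\widehat\theta,\qquad\nabla^2\Phi(z)=X\Sigma X^\top/(n\beta),\qquad\Sigma=\operatorname{Cov}(\mu_n).$$
Since $Q$ is convex by Prékopa's theorem, $0\preceq\nabla^2\Phi\preceq I$.

*Step 3: a Cramér–Rao bound.* Let $B=(X^\top X)^{1/2}$ and $\mathcal I=\int|\nabla V_n|^2d\mu_n$. Formula (A.1) with the field $X^\top(X\theta-y)/n$ gives
$$\mathcal I\le\beta\operatorname{tr}(B^2)/n+\lambda\sqrt{p\,\mathcal I/p_2},\qquad\text{so}\qquad\mathcal I\le2\beta\operatorname{tr}(B^2)/n+\lambda^2p/p_2 .$$
With the field $B(\theta-\widehat\theta)$, it gives $(\beta\operatorname{tr}B)^2\le\mathcal I\operatorname{tr}(X\Sigma X^\top)$. By (D.1), $(\operatorname{tr}B)^2\ge nNp/A$ and $\operatorname{tr}(B^2)\le Anp$. Gaussian integration by parts now yields
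$$
\mathrm{df}=\mathbb E\operatorname{tr}\nabla^2\Phi(z)\ge\frac{\beta(\operatorname{tr}B)^2}{2\beta\operatorname{tr}(B^2)+n\lambda^2p/p_2}\ge\frac{\min(N,tN)}{3A^2}. \tag{4.3}
$$

*Step 4: translating the prior.* In this step $z$ is fixed. Since $Y$ is centred, Jensen's inequality gives
$$Q(z)\le\mathbb EQ(z+Y)=\mathbb EQ(Y)+\mathrm{KL}(z+Y\|Y).$$
By convexity and (A.1), $\mathbb EQ(Y)\le Q(0)+N$. For any $h\in\mathbb R^p$, data processing and Lemma C.1 give
$$
\mathrm{KL}(z+Y\|Y)\le\frac{|z-Xh|^2}{2n\beta}+\frac{3\lambda^2|h|^2}{2p_2\beta^2}.
$$
Take $h=X^+z/(1+q)$, where $X^+$ is the pseudo-inverse and $q=3A^2N/(pt)$. By (D.1) and (D.3), the right side is at most $\frac{q}{1+q}\frac{|z|^2}{2n\beta}$. Convexity of $\Phi$ then gives
$$
\langle z,X\widehat\theta\rangle\ge\Phi(z)-\Phi(0)\ge\frac{|z|^2}{2(1+q)}-n\beta N .
$$
Taking the expectation over $z$,
$$\mathrm{df}\ge\frac N{2(1+q)}-tN\ge\frac K{8A^2}-tN. \tag{4.4}$$
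If $tN\le K/(16A^2)$, then (4.4) implies (4.2). Otherwise (4.3) does. ∎

We finish with a converse valid for all gauges and designs. Let $\theta_0=0$. When $J^\circ(\zeta)<1$, let $x_\zeta$ have density proportional to $e^{-J(x)+\langle\zeta,x\rangle}$. For $\kappa\in(0,1)$, define
$$
H(\kappa)=\sup_{\zeta\in\operatorname{Im}X^\top,\ J^\circ(\zeta)\le\kappa}\mathbb E\|Xx_\zeta\|_n^2,\qquad
\mathcal R_\beta(\kappa)=\sup_{J^\circ(X^\top\xi)\le\kappa n\lambda}\|X\widehat\theta\|_n^2 .
$$

**Proposition 4.4.** There is an absolute constant $c>0$ such that, for every gauge, every design of rank $N\ge1$ and $0<\epsilon\le(1-\kappa)/2$,
$$
\sup_{\beta>0}\frac{\lambda^2}{\beta^2}\mathcal R_\beta(\kappa)\le H(\kappa),\qquad
\liminf_{\beta\to0}\frac{\lambda^2}{\beta^2}\mathcal R_\beta(\kappa+\epsilon)\ge\frac{c\,\epsilon^2}{\log(eN)}H(\kappa).
$$

*Proof.* The first bound is Theorem 3.1 with $T=\{0\}$, $\theta=0$ and $u=0$.

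For the second, substitute $\theta=\beta x/\lambda$ in $\mu_n$. By dominated convergence, $\lambda\widehat\theta/\beta\to\mathbb Ex_{\zeta'}$ whenever $\zeta'=X^\top\xi/(n\lambda)$ satisfies $J^\circ(\zeta')<1$. Fix $\zeta$ as in the definition of $H(\kappa)$, and let $\Lambda$ be the log-Laplace transform of $Xx_\zeta$ on $\operatorname{Im}X$. If $\Lambda(h)<\infty$, then $J^\circ(\zeta+X^\top h)\le1$. So $\zeta'=\zeta+\epsilon X^\top h$ satisfies $J^\circ(\zeta')\le\kappa+\epsilon$ and $X\,\mathbb Ex_{\zeta'}=\nabla\Lambda(\epsilon h)$. Apply Lemma C.2 and take the supremum over $\zeta$. ∎

## Appendix A. Prerequisites on log-concave measures

**Prékopa–Leindler inequality.** Let $t\in(0,1)$, and let $f,g,h\ge0$ be measurable on a Euclidean space. If $h((1-t)x+tx')\ge f(x)^{1-t}g(x')^t$ for all $x,x'$, then $\int h\ge(\int f)^{1-t}(\int g)^t$. In particular, marginals of log-concave functions are log-concave (Prékopa's theorem).

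**Integration by parts.** Let $U$ be finite, convex and coercive, and let $x$ have density proportional to $e^{-U}$. Let $\phi$ be a locally Lipschitz vector field. If $\nabla U$, $\phi$ and the derivative of $\phi$ grow at most polynomially, then $\phi e^{-U}\in W^{1,1}$. Hence
$$\mathbb E\langle\nabla U(x),\phi(x)\rangle=\mathbb E\operatorname{div}\phi(x). \tag{A.1}$$

**Volume estimates.** These are used only for Proposition 4.4. Let $f$ be a log-concave density on $\mathbb R^k$ with barycentre $\bar x$, and let $\Lambda(h)=\log\int e^{\langle h,x\rangle}f(x)dx$. With absolute constants $c,C>0$:

- (a) $\|f\|_\infty\le e^kf(\bar x)$, by [F].
- (b) $c\le\|f\|_\infty^{1/k}(\det\operatorname{Cov}f)^{1/(2k)}\le C$. The lower bound is classical, and the upper bound is the slicing theorem [KLe].
- (c) If $\bar x=0$, then $\operatorname{vol}\{\Lambda\le k\}^{1/k}\ge c\|f\|_\infty^{1/k}$. This is [KM, Lemmas 2.2 and 2.3] combined with the Bourgain–Milman inequality.

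## Appendix B. Comparison with a single fibre

**Proposition B.1.** Let $U:\mathbb R^p\to\mathbb R$ be convex and coercive, and let $\mu\propto e^{-U}$. Suppose that $g\in\mathbb R^p$ and $c\ge0$ satisfy
$$
U(z)\le(1-t)U(x)+t\big[U(x')+\langle g,x'-z\rangle+c\big],\qquad z=(1-t)x+tx', \tag{B.1}
$$
for all $x,x'$ and $t\in(0,1)$. Let $T$ be a subspace of dimension $d$, and $S=T^\perp$. Suppose that $U=R-\langle g,\cdot\rangle+G$, where $R\ge0$ is continuous and $\int_Se^{-G(x+s)}ds\le1$ for all $x$. Then, for every $\theta$,
$$
\int R\,d\mu\le-\log\int_Se^{-(R+G)(\theta+s)}ds+c+d .
$$

*Proof.* For $a\in T$, set
$$m(a)=\int_Se^{-U(a+s)}ds,\qquad B=e^{-c}\int_Se^{-(R+G)(\theta+s)}ds\in(0,1].$$
Condition (B.1) can be rewritten as
$$U(z)+t\langle g,z\rangle\le(1-t)U(x)+t\big[(R+G)(x')+c\big].$$
Apply the Prékopa–Leindler inequality with $x\in a+S$ and $x'\in\theta+S$:
$$
\int_{(1-t)a+t\theta_T+S}e^{-U(z)-t\langle g,z\rangle}dz\ge m(a)^{1-t}B^t .
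$$
Integrate over $a\in T$ and divide by $\int e^{-U}$. The map $a\mapsto(1-t)a+t\theta_T$ has Jacobian $(1-t)^d$. So, for $x\sim\mu$,
$$
(1-t)^{-d}\,\mathbb Ee^{-t\langle g,x\rangle}\ge B^t\,\mathbb E\,m(x_T)^{-t}. \tag{B.2}
$$
The left side is finite for small $t$, because $\mu$ has exponential tails.

Put $W=U-G=R-\langle g,\cdot\rangle$, whose negative part is integrable. We have
$$\mathbb E[e^{W(x)}\mid x_T]=\frac{\int_Se^{-G(x_T+s)}ds}{m(x_T)}\le\frac1{m(x_T)}.$$
Two applications of Jensen's inequality give $\mathbb E\,m(x_T)^{-t}\ge\mathbb Ee^{tW}\ge e^{t\mathbb EW}$. Insert this in (B.2), take logarithms, divide by $t$ and let $t\downarrow0$:
$$d-\langle g,\mathbb Ex\rangle\ge\log B+\mathbb ER-\langle g,\mathbb Ex\rangle .$$
The linear terms cancel, and the claim follows. ∎

## Appendix C. Translations and tilts of the prior

**Lemma C.1.** Let $J$ be given by (2.4), and let $x$ have density proportional to $e^{-J}$. Then $\mathrm{KL}(x+h\|x)\le3|h|^2/(2p_2)$ for all $h$.

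*Proof.* By independence of the blocks, we may take $L=1$. The divergence equals $\psi(h)=\mathbb E\|x+h\|_*-\mathbb E\|x\|_*$. This function is convex and depends only on the singular values of $h$.

Differentiate once on the norm and once on the density. This shows that $\psi$ is $C^2$ with bounded second derivatives, and
$$\frac{\partial^2\psi}{\partial h_{ij}^2}(h)=\mathbb E\big[\nabla J(x+h)_{ij}\,\nabla J(x)_{ij}\big].$$
The rows of $\nabla J$ have norm at most $1$, so $\sum_j\partial^2\psi/\partial h_{ij}^2\le1$ everywhere, for each $i$.

Let $\Delta$ be the $p_1\times p_1$ diagonal matrix of singular values of $h$, and let $G$ be a standard Gaussian $p_1\times p_2$ matrix. The heat equation gives $\frac d{dt}\mathbb E\psi(\sqrt t\,\Delta G)\le|h|^2/2$. Hence $\mathbb E\psi(\Delta G)\le|h|^2/2$.

Write $G=(GG^\top)^{1/2}O$. By orthogonal invariance, $O$ is independent of $GG^\top$, and $\mathbb E(GG^\top)^{1/2}=\gamma I$ with $\gamma=\mathbb E\|G\|_*/p_1$. The rows of $O$ are orthonormal, so Jensen's inequality given $O$ yields $\psi(\gamma h)\le|h|^2/2$. As $h$ is arbitrary, $\psi(h)\le|h|^2/(2\gamma^2)$.

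Finally, (A.1) and (2.6) give $\mathbb E\operatorname{tr}(GG^\top)^2=p_1p_2(p_1+p_2+1)$. Hölder's inequality $(\mathbb E|G|^2)^3\le(\mathbb E\|G\|_*)^2\,\mathbb E\operatorname{tr}(GG^\top)^2$ then gives $\gamma^2\ge p_2^2/(p_1+p_2+1)\ge p_2/3$. ∎

**Lemma C.2.** Let $Y$ have a log-concave density on $\mathbb R^N$ and log-Laplace transform $\Lambda$. For $0<\epsilon\le1/2$, put $M=\sup\{|\nabla\Lambda(\epsilon h)|:\Lambda(h)<\infty\}$. Then $\mathbb E|Y|^2\le C\epsilon^{-2}M^2\log(eN)$, where $C$ is absolute.

*Proof.* We have $|\mathbb EY|\le M$. Let $\alpha_1\ge\dots\ge\alpha_N$ be the eigenvalues of $\operatorname{Cov}Y$. Fix $k$, and project $Y-\mathbb EY$ on the span of the first $k$ eigenvectors. Let $f$ and $\Lambda_k\ge0$ be the density and log-Laplace transform of this projection. Put $\Omega=\{\Lambda_k\le k\}$. Then $|\nabla\Lambda_k|\le2M$ on $\epsilon\Omega$.

For $h\in\epsilon\Omega$, the tilted density $f_h=fe^{\langle h,\cdot\rangle-\Lambda_k(h)}$ has barycentre $\nabla\Lambda_k(h)$ and covariance $\nabla^2\Lambda_k(h)$. By convexity,
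$$\langle h,\nabla\Lambda_k(h)\rangle\le\Lambda_k(2h)-\Lambda_k(h)\le k.$$
So fact (a) gives $\|f_h\|_\infty\le e^{2k}\|f\|_\infty$. Fact (b) then gives $(\det\nabla^2\Lambda_k(h))^{1/k}\ge c\|f\|_\infty^{-2/k}$.

The map $\nabla\Lambda_k$ is injective. A change of variables, followed by facts (c) and (b), yields
$$
\operatorname{vol}\big(\nabla\Lambda_k(\epsilon\Omega)\big)^{1/k}\ge c'\epsilon\|f\|_\infty^{-1/k}\ge c''\epsilon\sqrt{\alpha_k}.
$$
This set lies in a ball of radius $2M$, so the left side is at most $CM/\sqrt k$. Thus $\alpha_k\le C'M^2/(\epsilon^2k)$. Sum over $k$. ∎
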